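\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\Sx}{\Sigma_{x^{\dagger}}}
\newcommand{\Se}{\Sigma_{\varepsilon}}
\newcommand{\Sy}{\Sigma_{y}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\Lav}{\mathrm{Lav}}
\newcommand{\Qua}{\mathrm{Quad}}
\newcommand{\Tikh}{\mathrm{Tikh}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Why orthogonality is enough:\\
A short proof of the performance gap in learned regularization}
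\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This article concerns regularizers for linear inverse problems that are
  learned while the data term stays unweighted. Banert, Brauer, Lorenz and
  Tondji determined the optimal Lavrentiev and quadratic regularizers with
  Lagrange multipliers, and characterized when the former is as good as the
  best affine reconstruction. We prove these results by expanding one square
  and computing one matrix, the covariance between the reconstruction error and
  the data. The argument needs no derivatives, multipliers or theory of matrix
  equations. It gives global optimality, all minimizers and the size of the
  gaps, and it removes one hypothesis. An example shows that the Lyapunov
  solution that defines the optimal quadratic regularizer can be singular or
  indefinite.
\end{abstract}

\section{Introduction}
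\label{sec:intro}

In this paper we study how much accuracy is lost when one learns a regularizer
for a linear inverse problem but ignores the covariance of the noise. A signal
$x^{\dagger}$ is to be recovered from $y=Ax^{\dagger}+\varepsilon$ by a map
\begin{equation}\label{eq:method}
  \hat x(y)=(A^TA+M)^{-1}(A^Ty+Mx_0),
\end{equation}
where the matrix $M$ and the offset $x_0$ are chosen to minimize the mean
squared error.

Banert, Brauer, Lorenz and Tondji~\cite{bblt} solved this problem in terms of
the covariances $\Sx$ and $\Se$ of signal and noise. Their main result has three
parts. The best matrix is
\[
  M=A^T\Se A(A^TA)^{-1}\Sx^{-1};
\]
the best symmetric matrix comes from a Lyapunov equation; and the best map of
the form~\eqref{eq:method} is the best of all affine maps exactly when
$\ker(A^T)$ is invariant under $\Se$. These are Theorems~5.1, 5.3 and~6.1
of~\cite{bblt}. We prove all three, under the same numbers.

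Our starting point is that any two maps~\eqref{eq:method} differ by an affine
function of $A^Ty$. A map whose error is centered and uncorrelated with $A^Ty$
is therefore optimal by the Pythagorean theorem. Being uncorrelated with $A^Ty$
is a \emph{linear} condition on $M$, and the matrix above solves it. The same
line of algebra shows whether the error is uncorrelated with all of $y$, which
decides whether there is a gap. For symmetric $M$ it is enough that the
covariance of the error with $A^Ty$ is skew-symmetric, and this condition is the
Lyapunov equation.

\subsection{State of the art}

The only earlier proofs of the two optimality theorems that we know are those
in~\cite{bblt}. They introduce the linear part $W$ of~\eqref{eq:method} as a
further unknown, impose the bilinear constraint $(A^TA+M)W=A^T$, and eliminate
matrix-valued multipliers from systems of three and four coupled equations,
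respectively. The symmetric case also invokes Sylvester's theorem and an
integral representation. This identifies the critical points, and sufficiency of
the first-order conditions is not discussed there. The proofs below need none of
these steps. The proof of the gap criterion in~\cite{bblt} is already short, and
the algebra in our equation~\eqref{eq:key} occurs in it. Our observation is that
this algebra, read as a statement about a covariance, proves the optimality
theorem as well.

The tool we use is the classical orthogonality principle of linear minimum mean
square error (LMMSE) estimation, see Kay~\cite[Chapter~12]{kay}. Alberti et
al.~\cite{alberti} showed that learned Tikhonov regularization attains the LMMSE
estimator if the noise is whitened. The error of a Tikhonov estimator with a
mismatched weight is computed, for example, by
Khoramian~\cite[Proposition~B.2]{khoramian}. That least squares over symmetric
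matrices leads to a Lyapunov equation is familiar from the symmetric Procrustes
problem, see Higham~\cite{higham}.

The invariance condition also has a history in statistics. It is the condition
of Rao~\cite{rao} and Zyskind~\cite{zyskind} for ordinary least squares to be
the best linear unbiased estimator. Tsukuda and Kurata~\cite[Theorem~1]{tsukuda}
characterized when a weighted and an unweighted ridge estimator coincide. In the
present notation, their criterion consists of the invariance condition and the
above formula for $M$. It concerns positive semidefinite penalties and does not
identify the best $M$ when there is a gap. Mukasa~\cite{mukasa} treats related
questions for Bayes linear estimators. Our proofs do not rely on any of the
results cited here.

The article proceeds as follows. Section~\ref{sec:setup} fixes the model, and
Section~\ref{sec:affine} contains the expansion of the square.
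Section~\ref{sec:weight} recovers, for comparison, the known result with a noise
weight. The optimal regularizers without a weight are found in
Section~\ref{sec:noweight} and the gaps in Section~\ref{sec:discussion}.
Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion}
concludes.

\subsection{Notation}

For square-integrable random vectors we write
$\Cov(u,v)=\EE\bigl((u-\EE u)(v-\EE v)^T\bigr)$ and $\Sigma_u=\Cov(u,u)$. The
space of symmetric $n\times n$ matrices is $\Sym^n$, and $\succcurlyeq$, $\succ$
refer to the semidefinite order. For matrices we set $\scp{X}{Y}=\tr(X^TY)$ and,
for $D\succcurlyeq0$,
\[
  \norm{X}_D^2=\scp{XD}{X}=\tr(XDX^T)\geq0 .
\]
If $D\succ0$, this vanishes only for $X=0$.

\section{Problem setup}
\label{sec:setup}

Let $A\in\RR^{m\times n}$ and $y=Ax^{\dagger}+\varepsilon$, where $x^{\dagger}$
and $\varepsilon$ are square-integrable and uncorrelated, with
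$\EE x^{\dagger}=\mu$ and $\EE\varepsilon=0$. Then $\Sy=A\Sx A^T+\Se$ and
$\Cov(x^{\dagger},y)=\Sx A^T$. We abbreviate
\[
  G=A^TA,\qquad B=A^T\Sy A=G\Sx G+A^T\Se A .
\]
If $G$ is invertible, $P=I-AG^{-1}A^T$ is the orthogonal projection onto
$\ker(A^T)$, and $PA=0$.

The \emph{risk} of a map $\hat x$ is $\EE\|\hat x(y)-x^{\dagger}\|^2$. We call
$M$ \emph{admissible} if $G+M$ is invertible. As in~\cite[Table~1]{bblt}, we
compare the following classes of maps.
\begin{description}
\item[Tikhonov regularization:] the maps~\eqref{eq:method} with admissible
  $M=R^TR$, $R\in\RR^{n\times n}$.
\item[Quadratic regularization:] the maps~\eqref{eq:method} with admissible
  $M\in\Sym^n$. Here $\hat x(y)$ is the unique stationary point of
  \begin{equation}\label{eq:functional}
    x\mapsto\tfrac12\norm{Ax-y}^2+\tfrac12\scp{x-x_0}{M(x-x_0)} .
  \end{equation}
  Remark~\ref{rem:argmin} treats the variant in which it has to be a minimizer.
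\item[Lavrentiev regularization:] the maps~\eqref{eq:method} with any admissible
  $M\in\RR^{n\times n}$.
\item[Affine reconstruction:] all affine maps $\RR^m\to\RR^n$.
\end{description}
The infima of the risk over these classes are denoted by
$\Risk_{\Tikh}\geq\Risk_{\Qua}\geq\Risk_{\Lav}\geq\Risk_{\Aff}$.

We write every affine map in the centered form
\[
  \hat x(y)=\mu+W(y-A\mu)+c
\]
and denote its risk by $\Risk(W,c)$. Its error has mean $c$, and the covariance
of the error with the data is
\begin{equation}\label{eq:K}
  K(W):=\Cov(\hat x(y)-x^{\dagger},y)=W\Sy-\Sx A^T .
\end{equation}
The map~\eqref{eq:method} corresponds to
\begin{equation}\label{eq:Wc}
  W=(G+M)^{-1}A^T,\qquad c=(G+M)^{-1}M(x_0-\mu).
\end{equation}
In particular, $c=0$ if and only if $x_0\in\mu+\ker(M)$.

\section{Learning the best affine map}
\label{sec:affine}

We use the orthogonality principle in the following form.

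\begin{lemma}\label{lem:square}
  For all $W,H\in\RR^{n\times m}$ and $c\in\RR^n$,
  \begin{equation}\label{eq:square}
    \Risk(W+H,c)=\Risk(W,0)+2\scp{K(W)}{H}+\norm{H}_{\Sy}^2+\norm{c}^2 .
  \end{equation}
  For $H=XA^T$ with $X\in\RR^{n\times n}$, this reads
  \begin{equation}\label{eq:squareA}
    \Risk(W+XA^T,c)=\Risk(W,0)+2\scp{K(W)A}{X}+\norm{X}_{B}^2+\norm{c}^2 .
  \end{equation}
\end{lemma}

\begin{proof}
  Let $e$ be the error of the map $(W,0)$ and let $u=y-A\mu$. Both have mean
  zero, and the error of $(W+H,c)$ is $e+Hu+c$. Expand $\EE\norm{e+Hu+c}^2$ and
  use $\EE(eu^T)=K(W)$ and $\EE(uu^T)=\Sy$.
\end{proof}

\begin{corollary}[LMMSE estimator]\label{cor:lmmse}
  If $\Sy$ is invertible, the unique best affine map has $c=0$ and linear part
  $W^*=\Sx A^T\Sy^{-1}$, which is the only solution of $K(W)=0$.
\end{corollary}

\begin{proof}
  By~\eqref{eq:K}, $K(W)=(W-W^*)\Sy$. Now take $W=W^*$ in~\eqref{eq:square}.
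\end{proof}

\section{Optimal regularization with a learned noise weight}
\label{sec:weight}

With a weight $\Omega\succ0$ in the data term, \eqref{eq:method} becomes
$\hat x(y)=(A^T\Omega A+M)^{-1}(A^T\Omega y+Mx_0)$. It is known that there is no
gap in this case~\cite{alberti,bblt}.

\begin{theorem}[No gap with a noise weight]\label{thm:weight}
  Let $\Sx$ and $\Se$ be invertible. Then $\Omega=\Se^{-1}$, $M=\Sx^{-1}$ and
  $x_0=\mu$ give the best affine map.
\end{theorem}

\begin{proof}
  We have $A^T\Omega A+M\succ0$, $c=0$ and
  $(A^T\Omega A+M)K(W)=A^T\Omega\Se-M\Sx A^T=0$. Apply
  Corollary~\ref{cor:lmmse}.
\end{proof}

\section{Learning regularizers without a noise weight}
\label{sec:noweight}

Without a weight we cannot always make $K(W)$ vanish. By~\eqref{eq:squareA},
however, only $K(W)A$ matters when we compare maps of the
form~\eqref{eq:method}.

\begin{theorem}[Best Lavrentiev regularizer]\label{thm:lav}
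  Let $G$ and $\Sx$ be invertible. A pair $(M,x_0)$ minimizes the risk of
  Lavrentiev regularization if and only if
  \[
    M=M_{\Lav}:=A^T\Se AG^{-1}\Sx^{-1}
    \qquad\text{and}\qquad x_0\in\mu+\ker(M).
  \]
\end{theorem}

\begin{proof}
  Since $(G+M_{\Lav})\Sx G=B\succcurlyeq G\Sx G\succ0$, the matrix $M_{\Lav}$ is
  admissible. For $W_{\Lav}:=(G+M_{\Lav})^{-1}A^T$, equation~\eqref{eq:K} gives
  \begin{equation}\label{eq:key}
    (G+M_{\Lav})K(W_{\Lav})=A^T\Se-M_{\Lav}\Sx A^T=A^T\Se P .
  \end{equation}
  As $PA=0$, we get $K(W_{\Lav})A=0$. By~\eqref{eq:Wc} and~\eqref{eq:squareA},
  the risk of any admissible $M$ with offset $x_0$ is therefore
  \begin{equation}\label{eq:excess-lav}
    \Risk(W_{\Lav},0)+\norm{(G+M)^{-1}-(G+M_{\Lav})^{-1}}_B^2+\norm{c}^2 .
  \end{equation}
  This is minimal exactly for $M=M_{\Lav}$ and $c=0$.
\end{proof}

\begin{remark}
  The formula does not have to be guessed. Every admissible $M$ satisfies
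  $(G+M)K(W)A=A^T\Se A-M\Sx G$, and $M_{\Lav}$ is the zero of the right-hand
  side. In~\cite{bblt}, $\Se$ is assumed to be invertible as well, which the
  proof shows to be unnecessary.
\end{remark}

\begin{theorem}[Best quadratic regularizer]\label{thm:quad}
  Let $B$ be invertible. Then
  \begin{equation}\label{eq:lyapunov}
    NB+BN=G\Sx+\Sx G
  \end{equation}
  has exactly one solution $N\in\Sym^n$. If $N$ is invertible, a pair $(M,x_0)$
  minimizes the risk of quadratic regularization if and only if
  \[
    M=N^{-1}-G\qquad\text{and}\qquad x_0\in\mu+\ker(M).
  \]
\end{theorem}

\begin{proof}
  The linear map $X\mapsto XB+BX$ of $\Sym^n$ into itself is injective, because
  $\scp{XB+BX}{X}=2\norm{X}_B^2$ and $B\succ0$. Hence it is bijective, which
  proves the first claim.

  Equation~\eqref{eq:lyapunov} says that $K(NA^T)A=NB-\Sx G$ is skew-symmetric,
  and thus orthogonal to $\Sym^n$. So~\eqref{eq:squareA} gives
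  \begin{equation}\label{eq:excess-quad}
    \Risk(ZA^T,c)=\Risk(NA^T,0)+\norm{Z-N}_B^2+\norm{c}^2
    \qquad\text{for all }Z\in\Sym^n .
  \end{equation}
  With $Z=(G+M)^{-1}$, this is minimal exactly for $M=N^{-1}-G$ and $c=0$.
\end{proof}

\begin{remark}\label{rem:argmin}
  Identity~\eqref{eq:excess-quad} holds whether or not $N$ is invertible, and it
  settles two further points.

  (a) Invertible matrices are dense in $\Sym^n$, so
  $\Risk_{\Qua}=\Risk(NA^T,0)$ in all cases. The infimum is attained if and only
  if $N$ is invertible.

  (b) Theorem~5.3 of~\cite{bblt} is worded with the minimizer
  of~\eqref{eq:functional}, whereas its proof works with the stationary point,
  as we do. If a unique minimizer is required, then $Z=(G+M)^{-1}$ is restricted
  to the open cone $Z\succ0$. For $N\succ0$ the optimal pairs of
  Theorem~\ref{thm:quad} satisfy this restriction, so the theorem holds in that
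  wording too. For every other $N$ the restricted problem has no solution, since
  moving $Z$ slightly towards $N$ and taking $x_0=\mu$
  lowers~\eqref{eq:excess-quad}. The wording with minimizers is thus valid
  precisely when $N\succ0$. Section~\ref{sec:example} shows that this does not
  follow from the invertibility of $N$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The criterion for a gap between Lavrentiev regularization and the LMMSE
estimator requires no further computation.

\begin{theorem}[Performance gap]\label{thm:gap}
  Let $G$, $\Sx$ and $\Sy$ be invertible. The following statements are
  equivalent:
  \begin{enumerate}
  \item $\Risk_{\Lav}=\Risk_{\Aff}$;
  \item $W_{\Lav}=W^*$;
  \item $A^T\Se P=0$, that is, $\Se$ maps $\ker(A^T)$ into itself.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Each statement is equivalent to $K(W_{\Lav})=0$: the first two by
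  Corollary~\ref{cor:lmmse} and $\Risk_{\Lav}=\Risk(W_{\Lav},0)$, the third
  by~\eqref{eq:key}.
\end{proof}

This completes the proof of the main result of~\cite{bblt}. That paper also
anticipates gaps between the three unweighted methods and observes them
numerically. The identities above give their exact size.

\begin{corollary}[Size of the gaps]\label{cor:gaps}
  Under the assumptions of Theorem~\ref{thm:gap},
  \begin{align*}
    \Risk_{\Lav}-\Risk_{\Aff}
      &=\norm{(G+M_{\Lav})^{-1}A^T\Se P}_{\Sy^{-1}}^2,\\
    \Risk_{\Qua}-\Risk_{\Lav}
      &=\norm{N-(G+M_{\Lav})^{-1}}_B^2,\\
    \Risk_{\Tikh}-\Risk_{\Qua}
      &=\min\bigl\{\norm{Z-N}_B^2 : 0\preccurlyeq Z\preccurlyeq G^{-1}\bigr\}.
  \end{align*}
  The second gap vanishes if and only if $M_{\Lav}$ is symmetric, and the third
  if and only if $0\preccurlyeq N\preccurlyeq G^{-1}$.
\end{corollary}

\begin{proof}
  For the first formula, use~\eqref{eq:square} with $W=W^*$ and
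  $H=W_{\Lav}-W^*=K(W_{\Lav})\Sy^{-1}$, and insert~\eqref{eq:key}.

  For the second, use~\eqref{eq:squareA} with $W=W_{\Lav}$ and
  $X=N-(G+M_{\Lav})^{-1}$, together with Remark~\ref{rem:argmin}(a). If this gap
  vanishes, then $M_{\Lav}=N^{-1}-G$ is symmetric. Conversely, a symmetric
  $M_{\Lav}$ is itself a quadratic regularizer.

  For the third, recall that inversion reverses the order of positive definite
  matrices. As $M$ runs through all matrices $R^TR$, the matrix $Z=(G+M)^{-1}$
  therefore runs through $\{0\prec Z\preccurlyeq G^{-1}\}$. The closure of this
  set is the compact set $\{0\preccurlyeq Z\preccurlyeq G^{-1}\}$, and the
  claims follow from~\eqref{eq:excess-quad}.
\end{proof}

\section{A numerical example}
\label{sec:example}

The following family can be evaluated by hand. For $0<\rho<1$ and $t>16$, let
\[
  A=\begin{pmatrix}1&0\\0&2\\0&0\end{pmatrix},\qquad
  \Sx=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\qquad
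  \Se=\begin{pmatrix}t-1&-2\rho&1\\-2\rho&t/4-4&0\\1&0&1\end{pmatrix}.
\]
The Schur complement of the last diagonal entry shows that $\Se\succ0$ if and
only if $(t-2)(t-16)>16\rho^2$. This holds for all values used below. We have
$G=\diag(1,4)$ and $B=tI$, so that
\[
  (G+M_{\Lav})^{-1}=\Sx GB^{-1}
    =\frac1t\begin{pmatrix}1&4\rho\\\rho&4\end{pmatrix},\qquad
  N=\frac1{2t}\begin{pmatrix}2&5\rho\\5\rho&8\end{pmatrix},
\]
and
\[
  4t^2\det N=16-25\rho^2,\qquad
  4t^2\det(G^{-1}-N)=(t-1)(t-16)-25\rho^2 .
\]
Thus $M_{\Lav}$ is not symmetric. Moreover $A^T\Se P\neq0$, since
$P=\diag(0,0,1)$ and the last column of $A^T\Se$ is $(1,0)^T$.
\begin{itemize}
\item For $t=33/2$ and $\rho=3/5$, we have $N\succ0$, while $G^{-1}-N$ is
  indefinite. Corollary~\ref{cor:gaps} gives
  $\Risk_{\Aff}<\Risk_{\Lav}<\Risk_{\Qua}<\Risk_{\Tikh}$.
\item For $t=20$ and $\rho=4/5$, the matrix $N$ is singular, so there is no best
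  quadratic regularizer. Whether $N$ is always invertible was left open
  in~\cite[Remark~5.4]{bblt}.
\item For $t=20$ and $\rho=9/10$, the matrix $N$ is invertible and indefinite.
  The best quadratic reconstruction is then a saddle point
  of~\eqref{eq:functional}, as discussed in Remark~\ref{rem:argmin}(b).
\end{itemize}

\section{Conclusion}
\label{sec:conclusion}

The optimal affine, Lavrentiev and quadratic reconstructions are described by
three successively weaker conditions on the covariance $K$ between error and
data:
\[
  K=0,\qquad KA=0,\qquad KA+(KA)^T=0 .
\]
Each condition removes the cross term from the same expanded square, which
proves global optimality in the respective class. The performance gap of Banert,
Brauer, Lorenz and Tondji occurs exactly when the map that satisfies the second
condition violates the first. For unweighted Tikhonov regularization,
Corollary~\ref{cor:gaps} reduces the learning problem to a convex projection
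onto a matrix interval, for which we do not have a closed form.

\end{document}
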